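# The Worst Fading of a Given Bandwidth When Only the Phase Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peak-power limited, single-antenna, flat-fading channel is studied whose receiver knows the envelope of the fading, to the accuracy of the additive noise, but not its phase. The fading is stationary and ergodic and has no mass point at zero. It is shown that if its bandwidth is at most $B<1$, then the capacity pre-log is at least $\min\{1,3/2-B\}$. This value is attained by Gaussian fading and also by pure phase noise. It is therefore the smallest non-coherent pre-log of constant-envelope fading of bandwidth $B$. Gaussian fading is further shown to be the worst fading of a given spectrum, band-limited or not, whenever the derivative of the spectral distribution function vanishes on a set of measure at most $1/4$. For $B<1/2$, exact knowledge of the envelope yields the coherent capacity to within $B$ bits at every signal-to-noise ratio.

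## I. Introduction

Koch and Lapidoth [1] proved that, for a given spectrum and in the absence of a mass point at zero, Gaussian fading minimizes the non-coherent capacity pre-log. They later observed that memoryless phase noise beats its Gaussian counterpart by exactly $1/2$ [2, Note 2]. We ask whether this gain of $1/2$ survives when the fading has memory. More generally, we ask which fading is the worst once its envelope is no longer uncertain. We answer this for every bandwidth, and for three classes of individual spectra.

### A. Channel Model

The output at time $k$ is
$$Y_k=H_kx_k+Z_k,\qquad |x_k|^2\le\rho ,$$
where $\rho$ is the signal-to-noise ratio (SNR) and $\{Z_k\}$ is IID standard circularly-symmetric complex Gaussian. The fading $\{H_k\}$ is stationary and ergodic with $\mathsf E|H_0|^2=1$. Input, fading and noise are independent. The spectral distribution function $F$ is defined by
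$$\mathsf E[H_{k+m}\overline{H_k}]=\int_{-1/2}^{1/2}e^{i2\pi m\lambda}\,dF(\lambda).$$
A nonzero mean thus appears as a jump of $F$ at zero and does not affect $F'$.

The fading has *bandwidth at most $B$* if $dF$ is concentrated on a closed arc of length $B$ of the circle $\mathbb R/\mathbb Z$. It is *Gaussian* if $\{H_k-\mathsf EH_k\}$ is a circularly-symmetric Gaussian process.

Besides $Y_k$, the receiver is given the envelope rounded at the noise level,
$$R_k=\rho^{-1/2}\big\lceil\rho^{1/2}|H_k|\big\rceil .$$
If $|H_k|=1$, we call the fading *phase noise*. In that case $R_k$ is deterministic and the channel is the usual non-coherent one. The bandwidth of phase noise refers to $H_k$, not to its argument.

### B. The Pre-Log

With natural logarithms, the capacity and the pre-log are
$$C_{\rm E}(\rho)=\lim_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n|R_1^n),\qquad \Pi_{\rm E}=\limsup_{\rho\to\infty}\frac{C_{\rm E}(\rho)}{\log\rho},$$
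where the supremum is over peak-limited inputs and "E" stands for "envelope". We write $\Pi$ for the pre-log without side information, and $C_{\rm coh}(\rho)=\sup I(X_0;Y_0|H_0)$ for the coherent capacity.

Without side information, Gaussian fading has the pre-log [3]
$$\Pi_{\rm G}=\mu(\{\lambda:F'(\lambda)=0\}),$$
where $\mu$ is Lebesgue measure. By [1], $\Pi\ge\Pi_{\rm G}$ whenever
$$\Pr[H_0=0]=0.\tag{1}$$
For bandwidth $B$ this guarantees a pre-log of $1-B$. Geiger and Koch [4] proved the analogous extremal property of Gaussian processes for the information dimension rate. Neither result makes use of the envelope.

For phase noise, two extremes are understood. If the phase has finite differential entropy rate, then the pre-log is $1/2$ [5]. If the bandwidth is below $1/2$, then the process is a pure tone, as Borichev, Sodin and Weiss [6, Cor. 12] deduced from a theorem of Eremenko and Ostrovskii [7]. We know of no earlier improvement on $1-B$ for $1/2\le B<1$.

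### C. The Main Results

**Theorem 1.** *Let the stationary and ergodic fading satisfy (1).*

*(a) If its bandwidth is at most $B<1$, then $\Pi_{\rm E}\ge\min\{1,\,3/2-B\}$.*

*(b) For every $F$,*
$$\Pi_{\rm E}\ge\tfrac12+\max\big\{\min\{\Pi_{\rm G},\tfrac14\},\ \tfrac12\Pi_{\rm G}\big\}.$$

*(c) If it is Gaussian, then $\Pi_{\rm E}\le\min\{1,\,\Pi_{\rm G}+1/2\}$.*

Comparing the three parts gives the following.

**Corollary.** *Suppose that $F$ satisfies one of these conditions:*

1. *the bandwidth is at most $1/2$;*
2. *$dF$ is concentrated on an arc on which $F'>0$ almost everywhere;*
3. *$\Pi_{\rm G}\le1/4$.*

*Then every stationary and ergodic fading with spectral distribution function $F$ that satisfies (1) has*
$$\Pi_{\rm E}\ge\min\{1,\,\Pi_{\rm G}+1/2\},$$
*with equality if the fading is Gaussian.*

Part (a) is also sharp for phase noise, where there is no side information.

**Theorem 2.** *Let $0<B<1$. The minimum of $\Pi$ over all stationary and ergodic phase noises of bandwidth at most $B$ is $\min\{1,\,3/2-B\}$.*

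Below the threshold $B=1/2$, the exact envelope is almost as useful as the fading itself.

**Theorem 3.** *Let the stationary and ergodic fading have bandwidth at most $B<1/2$. If the receiver knows $|H_k|$ exactly, then the capacity is at least $C_{\rm coh}(\rho)-B\log2$ for every $\rho>0$.*

The formula in Theorem 1(a) is suggested by a count: the band offers $2B$ real parameters per symbol, and the envelope fixes one. Such counts can fail. Real Gaussian fading also obeys one real constraint per symbol, yet its pre-log $\Pi$ is only $(1+\Pi_{\rm G})/2$; see Section II.

Our proof of (a) starts from the classical fact that the modulus of a band-limited function determines its zeros up to conjugation [8]. Mecozzi and Shtaif [9] used this fact to show that square-law detection loses at most one bit per degree of freedom, and Theorem 3 adapts their count. Theorem 1(a) requires more, because the modulus is known only approximately and phase retrieval in infinite dimensions is not uniformly stable [10]. Part (b) uses Ball's combination of the Fourier transform with the Brascamp–Lieb inequality [11], as applied to densities of projections in [12].

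Section II reduces the problem to one information rate. Sections III and IV bound this rate from above, and Section V constructs a worst phase noise.

## II. Capacity Bounds

Let $V_k=H_k+\rho^{-1/2}W_k$, where $\{W_k\}$ is an independent copy of $\{Z_k\}$, and put $h_0=\log(\pi e/\rho)$. Define
$$L(\rho)=\lim_{n\to\infty}\frac1nI(H_1^n;V_1^n|R_1^n)=\inf_n\frac1n h(V_1^n|R_1^n)-h_0 .\tag{2}$$
The limit equals the infimum by subadditivity.

**Lemma 1.** *We have $C_{\rm E}\ge C_{\rm coh}-L$. Under (1),*
$$C_{\rm E}(\rho)=\log\rho-L(\rho)+o(\log\rho).$$
*Both statements remain valid if $R_k$ is replaced by any function of $H_k$.*

*Proof.* We drop the indices of $n$-vectors. For IID inputs,
$$I(X;Y|R)\ge I(X;Y|H)-I(H;Y|X,R)\ge nI(X_0;Y_0|H_0)-I(H;V|R).$$
The first step is the chain-rule bound of [1]. The second holds because, given $X=x$, the output $Y_k$ can be produced by adding independent noise to $x_kV_k$. This proves the first claim. Under (1), $C_{\rm coh}\ge\log\rho-o(\log\rho)$ by [1, Secs. II and III].

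For the converse, fix $X=x$ and let $Y_k'=\sqrt{\rho-|x_k|^2}\,H_k+Z_k'$ with fresh noise $Z'$. As an observation of $H$, the pair $(Y,Y')$ is equivalent to $V$. Hence
$$I(H;V|R)=I(H;Y|R)+I(H;Y'|Y,R)\le I(H;Y|R)+\sum_k\log\frac{1+\rho}{1+|x_k|^2}.\tag{3}$$
Here we used that $H_k$ can be estimated linearly from $Y_k$ with mean-square error $1/(1+|x_k|^2)$.

The integer $\lceil\log(1+|X_k|^2)\rceil$ takes at most $2+\log(1+\rho)$ values. Conditioning on it gives
$$h(Y_k)-h(Z_k)\le\mathsf E\log(1+|X_k|^2)+1+\log\big(2+\log(1+\rho)\big).\tag{4}$$
Now $I(X;Y|R)\le\sum_k\big(h(Y_k)-h(Z_k)\big)-I(H;Y|X,R)$. Inserting (4) and the average of (3) over $x$ yields $C_{\rm E}\le\log(1+\rho)-L+O(\log\log\rho)$. ∎

We recall from [1, Sec. III] that
$$\int\log(1+\rho F')\,d\lambda=(1-\Pi_{\rm G})\log\rho+o(\log\rho).\tag{5}$$
For Gaussian fading, this integral is the limit of $I(H_1^n;V_1^n)/n$. The positive integer $\sqrt\rho R_0$ has mean at most $1+\sqrt\rho$, so its entropy is at most $\frac12\log\rho+O(1)$. Therefore $L\ge(\frac12-\Pi_{\rm G})\log\rho-o(\log\rho)$. Since also $L\ge0$, Lemma 1 proves Theorem 1(c).

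For real Gaussian fading without side information, $L=\frac12\int\log(1+2\rho F')\,d\lambda$. This gives the pre-log $(1+\Pi_{\rm G})/2$ mentioned above.

## III. Band-Limited Fading

By Lemma 1, Theorem 1(a) follows once we show that
$$\limsup_{\rho\to\infty}\frac{L(\rho)}{\log\rho}\le\Big(B-\frac12\Big)^+.\tag{6}$$
We approximate a block of the fading by a polynomial and show that its modulus locates most of its roots accurately.

### A. The Zeros of the Fading

Almost surely $|H_k|=O(1+|k|)$. For every smooth $f(\lambda)=\sum a_ke^{i2\pi k\lambda}$ we have $\mathsf E|\sum a_kH_k|^2=\int|f|^2dF$. Hence $dF$ is concentrated on a closed arc if, and only if, the distribution $\sum H_ke^{-i2\pi k\lambda}$ is almost surely supported there; compare [6, Thm. 1].

Lift the arc to an interval of $\mathbb R$. Choose $g$ whose Fourier transform is smooth and compactly supported, equals one near this interval, and vanishes near its other integer translates. Then $g$ decays faster than every power on each horizontal strip, and
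$$H(t)=\sum_kH_k\,g(t-k),\qquad t\in\mathbb C,\tag{7}$$
is an entire function with $H(k)=H_k$ and with spectrum in the interval.

By ergodicity, $H\not\equiv0$ almost surely, and the smallest interval $[a,b]$ containing its spectrum is deterministic. Our claims become stronger as $B$ decreases, so we may assume that $b-a=B$.

The Cartwright–Levinson theorem [13, Lecture 17] states that such a function has $2Br+o(r)$ zeros in $|t|\le r$. Zeros are always counted with multiplicity. Let $N$ be the number of zeros with $0\le\operatorname{Re}t<1$. Then
$$\mathsf EN=B.\tag{8}$$
Indeed, the ergodic theorem applied to the zeros with $|\operatorname{Im}t|\le y$, followed by $y\to\infty$, gives $\mathsf EN\le B$. The reverse inequality follows from the ergodic theorem for $N$, because the disc $|t|\le r$ lies in the strip $|\operatorname{Re}t|\le r$.

Write $f^*(t)=\overline{f(\bar t)}$ and $P=HH^*$. For $0<\kappa<1/2$, call a zero $\zeta$ of $H$ *good* if
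$$|\operatorname{Im}\zeta|\le1/\kappa\quad\text{and}\quad|P(t)|\ge\kappa|t-\zeta|^{1/\kappa}\ \text{ for }|t-\zeta|\le2\kappa.\tag{9}$$
Every zero, including a real or multiple one, is good for all sufficiently small $\kappa$.

Fix $0<\varepsilon<1/4$ with $B+2\varepsilon<1$. By (8), we can fix $\kappa$ so that the expected number of good zeros per unit length exceeds $B-\varepsilon$. Finally, fix an integer $K\ge10$ and set
$$n=\lfloor\rho^{1/(2K)}\rfloor,\qquad\delta=n^{-K}.$$
Then $\rho^{-1/2}\le\delta$ and $\rho\delta^2\to1$. Below, $\rho$ is large, and implied constants depend neither on $n$ nor on the realization.

Call a point *central* if its real part lies in $[2\varepsilon n,(1-2\varepsilon)n]$. Let $\mathcal E_n$ be the event that $|H_k|\le n+|k|$ for all $k$ and that there are at least $(B-5\varepsilon)n$ central good zeros. By Chebyshev's inequality and the ergodic theorem, $\Pr[\mathcal E_n]\to1$.

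### B. Reduction to a Polynomial

Choose $\varphi$ whose Fourier transform is smooth, is supported in $(-\varepsilon,\varepsilon)$, and equals one at zero. Put
$$\psi(t)=\int_{\varepsilon n}^{(1-\varepsilon)n}\varphi(t-x)\,dx,\qquad T(t)=\sum_{j\in\mathbb Z}(\psi H)(t+jn),\qquad Q=TT^*.$$
By Poisson summation,
$$T(t)=e^{i2\pi l_0t/n}\,p(e^{i2\pi t/n}),\qquad l_0=\lceil(a-\varepsilon)n\rceil,$$
where $p$ is a polynomial of degree at most $D=\lfloor(B+2\varepsilon)n\rfloor<n$.

Assume that $\mathcal E_n$ occurs, and consider the rectangle $0\le\operatorname{Re}t\le n$, $|\operatorname{Im}t|\le1/\kappa+2$. On it, $\psi=O(1)$ and $H,T=O(n)$. The rapid decay of $\varphi$ gives, for every fixed $A$,
$$T(k)=\psi(k)H_k+O(n^{-A}),\qquad k=1,\dots,n,\tag{10}$$
and, within the rectangle,
$$T(t)=H(t)+O(n^{-A}),\qquad\tfrac32\varepsilon n\le\operatorname{Re}t\le(1-\tfrac32\varepsilon)n.\tag{11}$$

Take $A>K/\kappa+2$, and let $\zeta$ be a central good zero. On the annulus $\delta\le|t-\zeta|\le2\kappa$, (9) gives $|P|\ge\kappa\delta^{1/\kappa}$, so $|H|$ is at least a constant times $\delta^{1/\kappa}/n$. By (11), we have on this annulus
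$$|T-H|<|H|,\qquad|Q-P|\le|P|/2.\tag{12}$$
Rouché's theorem has two consequences.

- The number of zeros of $T$ within $\delta$ of $\zeta$ equals the multiplicity of $\zeta$ in $H$.
- In $|t-\zeta|\le2\kappa$, the function $Q$ has between $1$ and $1/\kappa$ zeros, all within $\delta$ of $\zeta$.

Distinct good zeros are more than $2\kappa$ apart. The first consequence therefore accounts for at least $(B-5\varepsilon)n$ roots of $p$, which we call *good roots*. If $p\ne0$, we regard it as having $D$ roots on the Riemann sphere. At most $7\varepsilon n$ of them are not good.

### C. A Short Description of the Fading

The function $Q(t)=\sum_{|l|\le D}q_le^{i2\pi lt/n}$ is real on $\mathbb R$. Such functions form a real space of dimension $2D+1$, which we equip with the norm $\|q\|_2$.

The discrete Fourier transform of $Q(1),\dots,Q(n)$ returns the sums of the $q_l$ over residue classes modulo $n$. The sampling map thus has a kernel of dimension $(2D+1-n)^+$. On the orthogonal complement of this kernel, coefficients in the same class are equal, so Parseval's identity gives
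$$\|q\|_2\le\max_k|Q(k)|.\tag{13}$$

We assign a label $\Lambda$ to each realization. One special label is used outside $\mathcal E_n$, and another if $p=0$. Otherwise the label lists:

1. the component of $Q$ in the kernel, expressed in a fixed orthonormal basis and rounded to multiples of $\delta$;
2. for each good root, its good zero $\zeta$, rounded to a square grid of mesh $\kappa/4$;
3. for each other root $w$, whether $|w|\le1$, and accordingly $w$ or $1/w$, rounded to a grid of mesh $\delta$;
4. the index of a coefficient of $p$ of largest modulus, and its value rounded to a grid of mesh $\delta$.

Each coordinate in item 1 has $O(n^2/\delta)$ possible values. Each entry in item 2 has $O(n)$, and each entry in item 3 has $O(\delta^{-2})$. Item 4 and the number of good roots have polynomially many. For large $n$, the entropy of the label therefore satisfies
$$\operatorname{Ent}(\Lambda)\le\Big(\big((2B-1)^++18\varepsilon\big)K+4\Big)\,n\log n.\tag{14}$$

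**Lemma 2.** *If two realizations $H,\tilde H$ in $\mathcal E_n$ have the same $R_1^n$ and the same label, then $|H_k-\tilde H_k|=O(n^9\delta)$ for all central integers $k$.*

*Proof.* By (11) it suffices to show that $\|p-\tilde p\|_1=O(n^9\delta)$, where $\|\cdot\|_1$ is the sum of the moduli of the coefficients. We may assume that $p,\tilde p\ne0$.

*The squared moduli are close.* For $k=1,\dots,n$ the two envelopes differ by at most $\delta$, so (10) gives $Q(k)-\tilde Q(k)=O(n\delta)$. Item 1 and (13) then give $\|q-\tilde q\|_2=O(n\delta)$. Since $D<n$, both $Q-\tilde Q$ and its derivative are $O(n^2\delta)$ on the rectangle.

*The roots are close.* Let $\zeta,\tilde\zeta$ be corresponding good zeros in item 2, so that $|\zeta-\tilde\zeta|\le\kappa/2$. On the circle $\Gamma=\{|t-\zeta|=\kappa\}$, (9) and (12) bound $|Q|$ and $|\tilde Q|$ below by a positive constant. By Cauchy's estimate, their derivatives are $O(n^2)$ there. Hence
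$$\frac1{2\pi i}\oint_\Gamma(t-\zeta)\left(\frac{\tilde Q'(t)}{\tilde Q(t)}-\frac{Q'(t)}{Q(t)}\right)dt=O(n^4\delta).$$
By the residue theorem and the second consequence of (12), the left side equals $m(\tilde\zeta-\zeta)+O(\delta)$, where $m\ge1$ is the number of zeros of $\tilde Q$ inside $\Gamma$. Thus $\zeta-\tilde\zeta=O(n^4\delta)$.

Together with item 3, this matches all $D$ roots. Up to a scalar, $p$ is a product of $D$ factors $\ell$, each of the form $z-w$ or $1-wz$ with $|w|\le1$. Up to a scalar, $\tilde p$ is a product of corresponding factors $\tilde\ell$ with $\|\ell-\tilde\ell\|_1\le\eta$, where $\eta=O(n^4\delta)$.

*The polynomials are close.* Replace the factors of $p$ one at a time. If $f$ is the current polynomial, long division and $|w|\le1$ give $\|f/\ell\|_1\le D\|f\|_1$. Each replacement therefore changes $f$ by at most $\eta D\|f\|_1$. After $D$ replacements we obtain, for some scalar $\gamma$,
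$$\|p-\gamma\tilde p\|_1\le\big((1+\eta D)^D-1\big)\|p\|_1=O(n^8\delta),$$
because $\|p\|_1=O(n^2)$.

For the index $j$ in item 4, it follows that $|\gamma-1||\tilde p_j|=O(n^8\delta)$. Since $\|\tilde p\|_1\le n|\tilde p_j|$, we conclude that $\|p-\tilde p\|_1=O(n^9\delta)$. ∎

### D. Asymptotic Analysis

By (2),
$$nL(\rho)\le\operatorname{Ent}(\Lambda)+\sum_{k=1}^n\big(h(V_k|R_1^n,\Lambda)-h_0\big).$$
Each of the $4\varepsilon n+O(1)$ noncentral terms is at most $\log(1+\rho)$. With $\theta_n=1-\Pr[\mathcal E_n]$, each central term is at most
$$\log\big(1+O(n^{18}\rho\delta^2)\big)+\theta_n\log(1+\rho/\theta_n)\le18\log n+o(\log\rho).$$
Here we used the Gaussian entropy bound, with Lemma 2 on $\mathcal E_n$ and with $\mathsf E|H_k|^2=1$ on its complement.

Since $\log\rho\sim2K\log n$, (14) yields
$$\limsup_{\rho\to\infty}\frac{L(\rho)}{\log\rho}\le\Big(B-\frac12\Big)^++13\varepsilon+\frac{11}K .$$
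Letting $K\to\infty$ and $\varepsilon\downarrow0$ proves (6), and with it Theorem 1(a).

### E. The Exact Envelope

We now prove Theorem 3. For a stationary process $\{S_k\}$ obtained from the fading by a shift-invariant rule, put
$$L_S=\lim_n\frac1nh(V_1^n|S_1^n)-h_0=\lim_n\frac1nh(V_1^n|S_{-\infty}^\infty)-h_0 .\tag{15}$$
The first limit is at least the second, because conditioning reduces entropy. For the reverse inequality, split $V_1^n$ into blocks of length $m$. This bounds the first limit by $h(V_1^m|S_{-l}^l)/m-h_0$ for every $l$. Now let $l\to\infty$, using the continuity of mutual information along increasing $\sigma$-fields, and then let $m\to\infty$.

Let $\mathcal R$ denote the whole sequence $\{|H_k|\}$. The spectrum of $P$ lies in $[-B,B]\subset(-\frac12,\frac12)$, so $\mathcal R$ determines $P$.

Let $\Sigma_k$ be the multiset of zeros of $H(k+\cdot)$ with real part in $[0,1)$, and let $N_k$ be its size. The function $P$ determines $N_k$ and the real zeros of $H$. A conjugate pair of zeros of $P$, each of multiplicity $m$, can be shared between $H$ and $H^*$ in $m+1\le2^m$ ways. Given $\mathcal R$, there are thus at most $2^{N_k}$ choices for $\Sigma_k$. With $S_k=(|H_k|,\Sigma_k)$, (8) gives
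$$h(V_1^n|\mathcal R)\le nB\log2+h(V_1^n|S_1^n),$$
so $L_{|H|}\le B\log2+L_S$ by (15).

By Hadamard's factorization theorem, two realizations with the same $S_{-\infty}^\infty$ differ by a factor $e^{i(\alpha t+\alpha')}$ with $\alpha,\alpha'$ real. Both have the spectral interval $[a,b]$, so $\alpha=0$. Given $S_{-\infty}^\infty$, the vector $H_1^n$ therefore lies on a known complex line, and
$$h(V_1^n|S_{-\infty}^\infty)-nh_0\le\log(1+n\rho).$$
Thus $L_S=0$, and Theorem 3 follows from the first claim of Lemma 1.

## IV. Arbitrary Spectra

In this section we prove the two bounds in Theorem 1(b). Put $A_k=R_kH_k/|H_k|$, so that $|A_k-H_k|\le\rho^{-1/2}$. By (1), $\sqrt\rho R_k\ge1$. The letter $c$ denotes constants that do not depend on $n$ or $\rho$.

### A. Comparison With Independent Phases

Let $\nu(\cdot|r)$ be the density of $re^{i\Theta}+\rho^{-1/2}W_0$, with $\Theta$ uniform. Keeping only the angles within $1/(\sqrt\rho R_k)$ of $\arg H_k$ gives
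$$\nu(V_k|R_k)\ge\frac\rho\pi\cdot\frac{1}{\pi\sqrt\rho R_k}\,e^{-(|W_k|+2)^2}.$$
Let $\mathcal D$ be the average relative entropy of the conditional law of $V_1^n$ given $R_1^n$ with respect to $\prod_k\nu(\cdot|R_k)$. Then
$$h(V_1^n|R_1^n)-nh_0\le n\,\mathsf E\log(\sqrt\rho R_0)+cn-\mathcal D.\tag{16}$$
Since $\mathcal D\ge0$, this already gives $\Pi_{\rm E}\ge1/2$. We may therefore assume that $\Pi_{\rm G}>0$, and we fix a rational $\beta$ with $0<\beta<\min\{\Pi_{\rm G},1/4\}$.

The expected periodogram $f_n(\lambda)=\frac1n\mathsf E|\sum_{k=1}^nH_ke^{-i2\pi k\lambda}|^2$ is a Fejér mean of $dF$, so it converges to $F'$ almost everywhere [14, Ch. III]. For large $n$, the set $\{f_n\le1/\rho\}$ thus has measure at least $\beta$. Take such an $n$ with $m=\beta n$ an integer. Averaging over $\lambda_0$ shows that some grid $\lambda_0+\mathbb Z/n$ has $m$ points $\lambda_1,\dots,\lambda_m$ in this set.

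The $m\times n$ matrix $\mathsf U=(n^{-1/2}e^{-i2\pi k\lambda_j})_{j,k}$ has orthonormal rows. Each entry of $\mathsf UV_1^n$ has second moment at most $2/\rho$. Let $M(R_1^n)$ be the supremum of the density of the image of $\prod_k\nu(\cdot|R_k)$ under $\mathsf U$. By data processing,
$$\mathcal D\ge-h(\mathsf UV_1^n|R_1^n)-\mathsf E\log M\ge m\log\frac\rho{2\pi e}-\mathsf E\log M.\tag{17}$$

The columns of $\mathsf U$ are $\sqrt\beta\,v_k$, where the $v_k\in\mathbb C^m$ are unit vectors with $\beta\sum_kv_kv_k^\dagger=\mathsf I$. For such vectors, the geometric Brascamp–Lieb inequality [11], [15] states that
$$\int_{\mathbb C^m}\prod_ku_k(v_k^\dagger\xi)^\beta\,d\xi\le\prod_k\Big(\int_{\mathbb C}u_k\Big)^\beta$$
for all nonnegative integrable $u_k$. With $J_0$ denoting the Bessel function, we obtain
$$M\le\int_{\mathbb C^m}\prod_k\big|J_0\big(\sqrt\beta R_k|v_k^\dagger\xi|\big)\big|\,d\xi\le\prod_k\left(\frac1{\beta R_k^2}\int_{\mathbb C}\big|J_0(|w|)\big|^{1/\beta}dw\right)^\beta .\tag{18}$$
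The first step is Fourier inversion, and the second is the Brascamp–Lieb inequality. The last integral is finite because $J_0(x)=O(x^{-1/2})$ and $\beta<1/4$.

By (17) and (18), $\mathcal D\ge2\beta n\,\mathsf E\log(\sqrt\rho R_0)-cn$. With (2), (16) and Jensen's inequality, this gives
$$L(\rho)\le(1-2\beta)\log(1+\sqrt\rho)+c .$$
Lemma 1 yields $\Pi_{\rm E}\ge\frac12+\beta$. Letting $\beta$ increase to $\min\{\Pi_{\rm G},1/4\}$ proves the first bound.

### B. Prediction

Let $s^2=\exp\int\log(F'+1/\rho)\,d\lambda$, so that $\rho s^2\ge1$. By the Szegő–Kolmogorov formula, for all large $k$ there is a linear function $\hat H_k$ of $V_1^{k-1}$ with $\mathsf E|H_k-\hat H_k|^2\le2s^2$.

On the circle of radius $R_k$, take a point nearest to $\hat H_k$. The signed arc length from this point to $A_k$ is at most $\pi|A_k-\hat H_k|$ in modulus. Rounded to a multiple of $\rho^{-1/2}$, it has entropy at most $\log(\sqrt\rho\,s)+c$. Together with $\hat H_k$ and $R_k$, it determines $H_k$ to within $2\rho^{-1/2}$.

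Hence $h(V_k|V_1^{k-1},R_k)-h_0\le\log(\sqrt\rho\,s)+c$, and by the chain rule
$$L(\rho)\le\frac12\int\log(1+\rho F')\,d\lambda+c .$$
By (5) and Lemma 1, $\Pi_{\rm E}\ge(1+\Pi_{\rm G})/2$. This completes the proof of Theorem 1.

## V. A Worst Phase Noise

For phase noise $\Pi=\Pi_{\rm E}$, so the lower bound in Theorem 2 is Theorem 1(a). For $B\le1/2$ it is attained by $H_k\equiv1$. It remains to attain it for $B=\frac12+\omega$, where $0<\omega<\frac12$.

Choose $\varphi$ whose Fourier transform $\hat\varphi$ is smooth, even, positive on $(-\omega,\omega)$, and zero elsewhere. Put $\phi(t)=\sin(\pi t)\varphi(t)$, and scale $\varphi$ so that $\sum_j|\phi(t-j)|\le1/2$ on $\mathbb R$. With $\{\xi_j\}$ IID and uniform on $[-1,1]$, let
$$P(t)=1+\sum_j\xi_j\,\phi(t-j).$$
Then $\frac12\le P\le\frac32$, the spectrum of $P$ lies in $[-B,B]$, and $P(k)=1$ at every integer.

We apply the classical spectral factorization to $P$. Let $G$ be an outer function in the upper half-plane with $|G|^2=P$ on $\mathbb R$. It is unique up to a unimodular constant. Both $G$ and $1/G$ are bounded and analytic, so $G$ has spectrum in $[0,\infty)$. The same is true of
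$$e^{i2\pi Bt}\,\overline{G(t)}=e^{i2\pi Bt}P(t)/G(t).$$
Hence the spectrum of $G$ lies in $[0,B]$.

Set $H(t)=e^{i\Theta}G(t)$, with $\Theta$ uniform and independent of $\{\xi_j\}$, and put $H_k=H(k)$. Shifting $\{\xi_j\}$ shifts $G$ up to a unimodular constant, so $\{(\xi_k,H_k)\}$ is stationary. Since $\{\xi_k\}$ is ergodic, it keeps its law in almost every ergodic component of the pair. Fixing a typical component, we obtain an ergodic phase noise of bandwidth at most $B$ whose interpolation (7) satisfies $|H(t)|^2=P(t)$.

To bound $L$ from below, we look midway between the integers:
$$|H(k+\tfrac12)|^2-1=\sum_j\gamma_{k-j}\,\xi_j,\qquad\gamma_k=(-1)^k\varphi(k+\tfrac12).$$
The transfer function of this filter satisfies $|\hat\gamma(\lambda)|=\hat\varphi(\lambda-\frac12)$ on $[0,1]$. It is nonzero on a set of measure $2\omega$.

Estimate $H(k+\frac12)$ by inserting $V_1^n$ into (7), omitting the other terms, and projecting the result onto the disc of radius $2$. Let $U_k$ be the squared modulus of this estimate minus one. Let $\mathsf G$ be the $n\times n$ circulant matrix with entries $\sum_l\gamma_{k-j+ln}$. Since $H_k$ and $\xi_k$ are bounded, and $g$ and $\gamma$ decay rapidly,
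$$\mathsf E\|\mathsf G\xi_1^n-U_1^n\|^2\le cn/\rho+c.\tag{19}$$

Compare the conditional law of $\xi_1^n$ given $U_1^n$ with the density on $\mathbb R^n$ proportional to $\exp(-\|x\|^2-\rho\|\mathsf Gx-U_1^n\|^2)$. Its normalizing integral is at most $\pi^{n/2}\det(\mathsf I+\rho\mathsf G^{\mathsf T}\mathsf G)^{-1/2}$. Therefore
$$I(H_1^n;V_1^n)\ge I(\xi_1^n;U_1^n)\ge\frac12\sum_{j=1}^n\log\big(1+\rho|\hat\gamma(j/n)|^2\big)-cn-c\rho .$$
Here the first step is data processing, and the second follows from the comparison and (19).

Dividing by $n$ and letting $n\to\infty$ gives $L(\rho)\ge\frac12\int_0^1\log(1+\rho|\hat\gamma|^2)\,d\lambda-c$. By Fatou's lemma, $\liminf L(\rho)/\log\rho\ge\omega$. Lemma 1 now yields $\Pi\le1-\omega=\frac32-B$, which proves Theorem 2.

## VI. Summary and Conclusion

For stationary and ergodic fading of bandwidth $B$ with no mass point at zero, revealing the envelope raises the worst-case pre-log from $1-B$ to $\min\{1,3/2-B\}$. Gaussian fading that fills the band remains a worst case, and pure phase noise can be equally bad. In particular, up to bandwidth $1/2$, ignorance of the phase costs no degrees of freedom, whatever the law of the fading.

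Two limitations remain. First, outside the three classes in the Corollary we have not shown that $\Pi_{\rm E}\ge\min\{1,\Pi_{\rm G}+1/2\}$ in general. For multiband spectra with $\Pi_{\rm G}>1/4$, Theorem 1(b) guarantees only $\max\{3/4,(1+\Pi_{\rm G})/2\}$. Second, while our lower bounds hold a fortiori for the exact envelope, the Gaussian upper bound in Theorem 1(c) is proved only for the envelope rounded at the noise level.
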